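# A SHORT PROOF OF THE REPRESENTATION THEOREM FOR SAMPLE SPACES OF FRÉCHET CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biscay and Mora introduced sample spaces of continuous curves, with or without landmarks, in a complete separable metric space, and also in $\mathbb R^p$ modulo a closed group of isometries. Their main result is that these sample spaces are complete separable metric spaces whose random elements can be represented by random functions. We prove it for all the spaces at once, in two elementary steps. A pointwise upper limit gives an optimal matching of two curves, and a single recursion gives both completeness and the representation. No descriptive set theory or compactness theorem for functions is needed, and the representation is Borel measurable rather than only universally measurable. As a complement, we recover by Wald's method their consistency theorem for centroids in a compact set, and we correct its version for restricted centroids.

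**1. Introduction.** An outline or a trajectory is usually observed as a geometric curve, with no preferred parametrization, whereas probability models are most easily written for functions. One therefore wants to know that every random curve comes from a random function. For rectifiable curves with a marked starting point this is achieved by arc length. The difficulty lies in curves of infinite length, closed curves with no starting point, and curves known only up to a rigid motion.

Biscay and Mora (2001), cited below as BM, treat all these cases. We regard as their main theorem the following assertion about each of their sample spaces, over a complete separable ambient space:

i) The Fréchet distance is a metric on the set of curves.

ii) This metric space is complete and separable.

iii) A parametrization can be assigned to each curve in a measurable way.

In BM, (i) and (ii) are Theorems 3.1.1, 3.2.1, 3.3.1, 3.3.2 and 4.1, while (iii) is Theorems 5.2.1 and 5.2.2 with Corollary 5.2.1. We know of three routes to such statements.

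1) BM obtain (i) from Helly's theorem, by filling in the jumps of a limiting time change, and then argue separately for landmarks, closed curves and spatial groups. They obtain (ii) by lifting Cauchy sequences. For (iii) they use the section theorem for Souslin sets, the universal measurability of such sets, and a second selection theorem for the spatial group.

2) Arc length can be replaced by a functional that is finite for all continuous curves (Morse, 1936; Hoehn *et al.*, 2013). This gives a canonical parametrization, which even depends continuously on the curve. However, the functional has to be constructed and its regularity established, and it selects neither a starting point on a closed curve nor a position in space.

3) A shorter proof can be assembled from standard tools. For (i), one normalizes pairs of time changes to be Lipschitz and applies the Arzelà–Ascoli theorem, as Bruveris (2016) does for an elastic distance. For (ii), one lifts Cauchy sequences (see, e.g., Chang, 2013, for a space of loops). For (iii), one appeals to the selection theorem of Kuratowski and Ryll-Nardzewski (1965) or to its consequences for equivalence relations (Miller, 1980; Kechris, 1995, Sec. 12).

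The third route is the closest to ours, and we shorten it in two ways. First, after the same classical normalization, the time changes need not converge at all: their pointwise upper and lower limits already form an optimal matching. Second, completeness and selection need only one argument. We borrow the successive approximations of Kuratowski and Ryll-Nardzewski, but aim them at an arbitrary point of the *completion* of the space of curves, much as in the proof of Banach's open mapping theorem. The limit is a parametrization of that point. Hence the point was a curve, and it has been parametrized measurably. The contribution of this paper is the resulting proof, which consists essentially of Lemmas 3.1 and 4.1 and uses none of the theorems just cited.

Section 2 fixes notation covering all numbers of landmarks. Section 3 states (i) and (ii), and Section 4 states (iii). Section 5, which is independent of the rest and uses a known method, concerns the results of BM on centroids. The proofs are collected in Section 6.

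**2. Preliminary notations.** Let $(E,d)$ be a nonempty metric space. The number of landmarks is an integer $m$, with $m=0$ or $m\ge2$. Put $I=[0,1]$ if $m\ge2$ and $I=\mathbb R$ if $m=0$.

$X_m$ is the set of continuous functions $I\to E$, required to have period 1 if $m=0$. It carries the supremum metric, also written $d$. By restriction to $[0,1]$, we may regard $X_0$ as the set of closed paths in $X_2=C([0,1],E)$.

$U_m$ is the set of continuous nondecreasing functions $u:I\to I$ such that

$$
\begin{cases}
u\left(\frac{i}{m-1}\right)=\frac{i}{m-1}\ \text{ for } i=0,\dots,m-1, & \text{if } m\ge2,\\[2pt]
u(t+1)=u(t)+1\ \text{ for all } t, & \text{if } m=0.
\end{cases}\tag{2.1}
$$

These functions are onto $I$, and $u-\mathrm{id}$ is bounded. The strictly increasing ones form a group $V_m$ under composition. If $u\in U_m$ and $0<\varepsilon\le1$, then $(1-\varepsilon)u+\varepsilon\,\mathrm{id}\in V_m$.

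$\Lambda$ is either the trivial group acting on an arbitrary $E$, or a closed subgroup of the Euclidean group acting on $E=\mathbb R^p$. We write $\lambda x$ for $\lambda\circ x$.

Metric spaces carry their Borel $\sigma$-algebras $\mathcal B$. The universal completion $\mathcal B_u$ is the intersection of the completions of $\mathcal B$ under all probability measures.

**3. Sample spaces of Fréchet curves.** One definition covers all the spaces under study.

DEFINITION 3.1. For $x,y\in X_m$, write $x\sim y$ if $x\circ u=\lambda y\circ w$ for some $u,w\in U_m$ and $\lambda\in\Lambda$. The *Fréchet distance* is

$$\rho(x,y)=\inf\{d(x,\lambda y\circ v): v\in V_m,\ \lambda\in\Lambda\}.$$

The first step links these two notions.

LEMMA 3.1. *For all $x,y\in X_m$,*

$$\rho(x,y)=\min\{d(x\circ u,\lambda y\circ w): u,w\in U_m,\ \lambda\in\Lambda\},$$

*the minimum being attained. In particular, $\rho(x,y)=0$ exactly when $x\sim y$.*

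THEOREM 3.1. *Let $E$, $m$ and $\Lambda$ be as in Section 2.*

*a) $\sim$ is an equivalence relation, and $\rho([x],[y])=\rho(x,y)$ defines a metric on the set $\mathcal C_m(E)/\Lambda$ of its classes $[x]$.*

*b) This metric space is separable if $E$ is separable, and complete if $E$ is complete.*

When $\Lambda$ is trivial we write $\mathcal C_m(E)$ for the space and $[x]_m$ for its elements.

REMARK 3.1. These are the spaces of BM. Suppose first that $\Lambda$ is trivial.

For $m=2$, BM identify functions at distance zero, which by Lemma 3.1 is the relation $\sim$.

For $m>2$, an element of $V_m$ is a free choice of an increasing homeomorphism of each of the $m-1$ subintervals. So $\rho$ is the largest of the Fréchet distances between corresponding pieces, and cutting at the landmarks is an isometry onto their space of chains of $m-1$ curves.

For $m=0$, their time changes $t\mapsto(u(t)+s)\bmod1$ are the elements of our $U_0$, restricted to $[0,1]$ and reduced modulo 1.

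Where BM take the infimum over $U_m$ in place of $V_m$, Lemma 3.1 shows that its value is the same. Finally, for general $\Lambda$, their iterated quotient and iterated infimum are $\sim$ and $\rho$.

**4. Representation of random Fréchet curves.** Let $G$ be a group of isometries of a nonempty metric space $(X,d)$, and put $\rho(x,y)=\inf_{g\in G}d(x,gy)$. Then $\rho\le d$, and $\rho$ is a pseudometric because

$$d(x,gy)=d(y,g^{-1}x),\qquad d(x,gg'z)\le d(x,gy)+d(y,g'z).$$

Identifying points at $\rho$-distance zero gives a metric space $(Y,\rho)$, the *metric quotient* of $X$ by $G$. The projection $x\mapsto[x]$ is 1-Lipschitz, and $[gx]=[x]$. The second step concerns this general situation.

LEMMA 4.1. *If $X$ is complete, so is $Y$. If $X$ is also separable, there is a Borel mapping $h:Y\to X$ with $[h(c)]=c$ for every $c\in Y$.*

THEOREM 4.1. *Let $E$ be complete and separable, and let $m$ and $\Lambda$ be as in Section 2. There is a Borel mapping*

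$$h:\mathcal C_m(E)/\Lambda\to X_m\subset C([0,1],E)$$

*such that $[h(c)]=c$ for every curve $c$.*

COROLLARY 4.1. *Under the same hypotheses:*

*a) $h$ is injective, and every random curve $C$ equals $[h(C)]$, where $h(C)$ is a random function on the same probability space.*

*b) $h$ is $\mathcal B_u$–$\mathcal B_u$ measurable.*

*c) The projection $\mathcal C_m(E)\to\mathcal C_m(E)/\Lambda$ has a Borel right inverse.*

REMARK 4.1. Part (b) gives Theorem 5.2.1 and Corollary 5.2.1 of BM. Part (c) gives their Theorem 5.2.2. The original proof of the latter works with a union of sets of curves of bounded length, and so reaches only rectifiable curves. Length plays no role here.

REMARK 4.2. The group matters in Lemma 4.1. Lemma 3.1.2(b) of BM asserts completeness for any quotient of a complete space on which the distance between classes is a metric, and this is too general. The set $\{(n,t): n=1,2,\dots,\ 1/n\le t\le1\}$ is closed in $\mathbb R^2$, yet identifying its points with equal $t$ yields $(0,1]$.

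REMARK 4.3. In general $h$ cannot be continuous. Take $E=\mathbb C$ and $\Lambda=\{\pm\mathrm{id}\}$. The class of a constant $a$ consists of the constants $\pm a$, and $\rho(a,b)=\min|a\pm b|\le|a^2-b^2|^{1/2}$. A continuous $h$ would therefore give a continuous square root on $\mathbb C$.

**5. Centroids of random curves.** Let $\xi_1,\xi_2,\dots$ be independent with common law $P$ on a metric space $\mathcal X$, for instance a space of curves. Let $\mathcal Z$ be a nonempty compact metric space. Let $f:\mathcal X\times\mathcal Z\to[0,\infty)$ be measurable in its first variable and lower semicontinuous in its second. Put

$$F(z)=\int f(x,z)\,P(dx),\qquad F_n(z)=\frac1n\sum_{i=1}^nf(\xi_i,z).$$

The minimizers of $F$ and of $F_n$ on $\mathcal Z$ form the sets $Q$ of *centroids* and $Q_n$ of *sample centroids*. We use the condition

(C) The functions $f(\cdot,z)$, $z\in\mathcal Z$, are equicontinuous at every point of $\mathcal X$.

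THEOREM 5.1.

*a) $Q$ and $Q_n$ are nonempty.*

*b) Under (C), the following holds on an event of probability one. Every sequence $z_n\in Q_n$ satisfies $F_n(z_n)\to\min F$, has cluster points, and has all of them in $Q$.*

*c) Suppose that $\mathcal X$ is compact, $\mathcal Z$ is the support of $P$, (C) holds, and*

$$P\{z\in\mathcal Z:F(z)<\min F+\varepsilon\}>0\quad\text{for all }\varepsilon>0.\tag{5.1}$$

*Then the conclusion of (b) also holds for minimizers $z_n$ of $F_n$ over $\{\xi_1,\dots,\xi_n\}$. For such $\mathcal X$ and $\mathcal Z$, continuity of $f$ implies both (C) and (5.1).*

REMARK 5.1. Parts (a) and (b) are Theorem 6.1.1 of BM without its hypotheses of separability and domination. Part (c), applied to their transformed observations $r(X_i)$, gives their Corollary 6.2.1. The method is that of Wald (1949). For related strong laws, see Evans and Jaffe (2020) and Schötz (2022).

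REMARK 5.2. Theorem 6.2.1 of BM states the conclusion of (c) without (5.1), and it is false in that form. Let $P$ be uniform on $\mathcal X=[0,1]$, let $r$ be the identity, and put $f(x,0)=0$ and $f(x,z)=1$ for $z>0$. All its hypotheses hold. But $Q=\{0\}$ and $\min F=0$, while almost surely $F_n=1$ at every observation.

**6. Proofs.**

PROOF OF LEMMA 3.1.

i) Let $u,w\in U_m$ and $\lambda\in\Lambda$. The functions $u_\varepsilon=(1-\varepsilon)u+\varepsilon\,\mathrm{id}$ and $w_\varepsilon=(1-\varepsilon)w+\varepsilon\,\mathrm{id}$ lie in $V_m$ and tend uniformly to $u$ and $w$ as $\varepsilon\downarrow0$. Since $x$ and $y$ are uniformly continuous,

$$\rho(x,y)\le d(x,\lambda y\circ w_\varepsilon\circ u_\varepsilon^{-1})=d(x\circ u_\varepsilon,\lambda y\circ w_\varepsilon)\longrightarrow d(x\circ u,\lambda y\circ w).$$

It remains to find $u,w,\lambda$ for which the reverse inequality holds.

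ii) Choose $v_n\in V_m$ and $\lambda_n\in\Lambda$ with $d(x,\lambda_ny\circ v_n)\to\rho(x,y)$. We may take $\lambda_n$ independent of $n$. Indeed, in the Euclidean case

$$|\lambda_n(0)|\le\sup|y|+d(x,\lambda_ny\circ v_n)+|x(0)|$$

is bounded, and the linear parts of the $\lambda_n$ are orthogonal. As $\Lambda$ is closed, a subsequence tends to some $\lambda\in\Lambda$, and along it $\lambda_ny\to\lambda y$ uniformly. Thus

$$d(x,\lambda y\circ v_n)\to\rho(x,y).\tag{6.1}$$

We may also assume $|v_n-\mathrm{id}|\le2$. This is automatic for $m\ge2$. For $m=0$, subtract an integer from $v_n$ so that $0\le v_n(0)<1$, which leaves $y\circ v_n$ unchanged.

iii) Let $u_n\in V_m$ be the inverse of $(\mathrm{id}+v_n)/2$, and let $w_n=v_n\circ u_n\in V_m$. Then $u_n+w_n=2\,\mathrm{id}$ and $|u_n-\mathrm{id}|\le1$. Define

$$u(t)=\limsup_n u_n(t),\qquad w(t)=\liminf_n w_n(t)=2t-u(t).$$

Both functions are nondecreasing and satisfy (2.1). Their increments over $[s,t]$ are nonnegative and add up to $2(t-s)$, so both are continuous. Hence $u,w\in U_m$.

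Fix $t\in I$. Along some subsequence, which may depend on $t$, we have $u_{n_k}(t)\to u(t)$, and therefore $w_{n_k}(t)\to w(t)$. By (6.1),

$$d\big(x(u(t)),\lambda y(w(t))\big)=\lim_k d\big(x(u_{n_k}(t)),\,(\lambda y\circ v_{n_k})(u_{n_k}(t))\big)\le\rho(x,y).$$

Taking the supremum over $t$ gives the required inequality. □

PROOF OF LEMMA 4.1. Let $\overline Y$ be the completion of $Y$, and let $D$ be a dense subset of $X$. We need one observation:

$(*)$ If $x\in X$, $c\in\overline Y$ and $\rho([x],c)<r$, then some $a\in D$ satisfies $d(x,a)<r$ and $\rho([a],c)<r/2$.

To see this, take $[y]\in Y$ so close to $c$ that $\rho(x,y)<r$ and $\rho([y],c)<r/2$. Replacing $y$ by a suitable $gy$ gives $d(x,y)<r$ without changing $[y]$. So the two required inequalities define a nonempty open subset of $X$, and this set meets $D$.

For $c\in\overline Y$, choose $h_0(c)\in D$ with $\rho([h_0(c)],c)<1$, which is possible because the image of $D$ is dense in $\overline Y$. By $(*)$, choose successively $h_{n+1}(c)\in D$ with

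$$d(h_n(c),h_{n+1}(c))<2^{-n},\qquad\rho([h_{n+1}(c)],c)<2^{-n-1}.\tag{6.2}$$

By the first inequality, $h_n(c)$ converges to some $h(c)\in X$. By the second, $[h(c)]=c$. In particular $c\in Y$, so $Y$ is complete.

If $X$ is separable, take $D=\{a_1,a_2,\dots\}$ and always choose the admissible point of least index. At a given stage, let $A_k$ be the set of $c$ for which $a_k$ is admissible. At stage 0 this set is open. At stage $n+1$ it is Borel, by (6.2), provided $h_n$ is Borel. The point $a_k$ is chosen exactly on $A_k\setminus\bigcup_{j<k}A_j$. By induction every $h_n$ is Borel, and so is their pointwise limit $h$. □

PROOF OF THEOREMS 3.1 AND 4.1. The mappings $x\mapsto\lambda x\circ v$, with $\lambda\in\Lambda$ and $v\in V_m$, form a group of isometries of $X_m$ whose associated pseudometric is the Fréchet distance. By Lemma 3.1, the points of the metric quotient are exactly the classes of $\sim$. This proves Theorem 3.1(a).

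If $E$ is complete, so is $X_m$, because uniform limits preserve continuity and periodicity.

If $E$ is separable, so is $X_m$. Indeed, for $n,k\ge1$ and $e_1,\dots,e_n$ in a countable dense subset of $E$, consider the set of $x\in X_m$ such that $d(x(t),e_i)<1/k$ for $(i-1)/n\le t\le i/n$ and $i=1,\dots,n$. For each $k$, these countably many sets have diameter at most $2/k$, and they cover $X_m$ by uniform continuity. The quotient is then separable too, as a continuous image of $X_m$.

Completeness of the quotient and Theorem 4.1 now follow from Lemma 4.1. □

PROOF OF COROLLARY 4.1. Part (a) is immediate from Theorem 4.1. For (c), take $c\mapsto[h(c)]_m$.

For (b), let $A$ be universally measurable and let $\mu$ be a probability measure on the space of curves. There are Borel sets $B_1\subset A\subset B_2$ such that $B_2\setminus B_1$ is null for the image measure $\mu\circ h^{-1}$. Then $h^{-1}(A)$ lies between the Borel sets $h^{-1}(B_1)$ and $h^{-1}(B_2)$, which differ by a $\mu$-null set. □

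PROOF OF THEOREM 5.1.

a) $F_n$ is lower semicontinuous, and so is $F$ by Fatou's lemma. Both attain their minima on the compact space $\mathcal Z$.

b) For each nonempty $B$ in a countable base of $\mathcal Z$, the function $f_B=\inf_{z\in B}f(\cdot,z)$ is continuous by (C). Fix $z^*\in Q$. We work on the event of probability one where the strong law of large numbers holds for $f(\cdot,z^*)$ and for every $f_B$. These functions are nonnegative, so infinite means are allowed.

Let $(z_n)$ be any sequence in $\mathcal Z$, and suppose $z_{n_k}\to z$. For every basic set $B$ containing $z$, we have $\liminf_kF_{n_k}(z_{n_k})\ge\int f_B\,dP$. As $B$ decreases through a neighbourhood base at $z$, lower semicontinuity gives $f_B\uparrow f(\cdot,z)$. By monotone convergence,

$$\liminf_kF_{n_k}(z_{n_k})\ge F(z).\tag{6.3}$$

If $z_n\in Q_n$, then $F_n(z_n)\le F_n(z^*)$, so

$$\limsup_nF_n(z_n)\le\min F.\tag{6.4}$$

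Hence every convergent subsequence of $(z_n)$ has its limit in $Q$, and $F_n(z_n)\to\min F$ along it. By compactness every subsequence contains a convergent one, which proves (b).

c) Almost surely all the $\xi_j$ lie in $\mathcal Z$, so (6.3) applies and only (6.4) needs proof. By (C), $f$ is jointly lower semicontinuous, hence jointly measurable. Conditioning on $\xi_j$ and applying the strong law shows that, almost surely, $F_n(\xi_j)\to F(\xi_j)$ for every $j$. Therefore $\limsup_nF_n(z_n)\le\inf_jF(\xi_j)$, and by (5.1) the right side is almost surely $\min F$.

If $f$ is continuous, it is uniformly continuous on $\mathcal X\times\mathcal Z$. Then (C) holds and $F$ is continuous. The set in (5.1) is thus a nonempty relatively open subset of the support, and so has positive measure. □
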